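\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{A Direct Method for Switching Many Complementary Facilities\\
Driven by a One-Dimensional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study the optimal switching of $k$ interacting facilities, a problem with $2^k$ regimes. The price is an uncontrolled one-dimensional diffusion, each facility has constant opening and closing costs, and the marginal profit of a facility is nondecreasing in the price and in the set of open facilities. We show that an optimal regime is a function of the dominant extrema of the price path. This leads to a direct method that does not list the regimes. Suppose that the data are polynomially bounded in $1/\eps$ on an interval, and that little profit is earned after the price leaves it. Then the value at a given initial state and a strategy, both accurate to $\eps$, can be found with $k^{O(1)}\exp(O(\log^2(1/\eps)))$ arithmetic operations and function evaluations. Over this class of problems the dependence on $\eps$ is optimal up to the constant in the exponent, even among randomized algorithms.
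\end{abstract}

\section{Introduction}

Optimal switching is the standard model of a firm that can suspend and resume an activity at a cost. Most firms have many activities, and these interact. A typical operator watches the price of one commodity and runs $k$ facilities that share a pipeline, a processing plant or a work force. Each facility is then worth more when the others are open. She must decide at every moment which of the $2^k$ sets of facilities to operate.

The case of one facility goes back to Brennan and Schwartz (1985) and Dixit (1989). Brekke and {\O}ksendal (1994) describe the regime by a vector in $\{0,1\}^k$. Egami (2007) starts from the same formulation and seeks a \emph{direct} method, one that needs no guess of the strategy. He develops such a method for $k=1$ from the stopping theory of Dayanik and Karatzas (2003); see also Bayraktar and Egami (2010). His extension to $k\ge2$ allows only one facility to be open at a time. Pham, Ly Vath and Zhou (2009), Djehiche, Hamad\`ene and Popier (2009) and Ha and Jeon (2026) analyze problems with several regimes, and Carmona and Ludkovski (2008) and Ye and Wong (2026) give numerical methods. Guo and Tomecek (2008) decompose a single reversible capacity into separate two-regime problems. The models closest to ours are those of Dixit (1997) and Eberly and Van Mieghem (1997), who describe the region of inaction for several interacting factors with linear adjustment costs.

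The general methods for switching problems carry one unknown function for each regime, so their cost is at least $2^k$. One may instead optimize over a tree of price scenarios. For accuracy $\eps$, the size of such a tree is exponential in a power of $1/\eps$.

We avoid both exponentials when the facilities are complementary, the switching costs add up over the facilities, and the operator does not influence the price. We first show that an optimal strategy forgets every completed oscillation of the price. It remembers only a sequence of dominant extrema, known in fatigue analysis as the rainflow residue (Theorem \ref{thm:memory}). On a grid, these extrema are records among independent excursions, so there are only logarithmically many of them. The control problem then becomes a single maximization of a supermodular set function. For problems that are localized in the sense of section \ref{sec:method}, which include the usual geometric Brownian and mean-reverting models, its cost is
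\[
k^{O(1)}\exp\big(O(\log^2(1/\eps))\big)
\]
(Theorem \ref{thm:upper}). Finally, every algorithm for this class needs $\exp(c\log^2(1/\eps))$ evaluations of the profit function on some problem with $k\le1/\eps$ (Theorem \ref{thm:lower}). In particular, no method for the class is polynomial in both $k$ and $1/\eps$. We know of no earlier bound of either kind for this problem.

Several ingredients are borrowed. The passage of supermodularity from profits to values follows Topkis (1978) and Eberly and Van Mieghem (1997). Lemma \ref{lem:erase} adapts the proof of return-point memory for ferromagnets by Sethna et al.\ (1993). The deletion rule for residues is classical in hysteresis theory (Brokate and Sprekels, 1996), and sums of independent relays with prescribed thresholds are an established model of economic hysteresis (Mayergoyz and Korman, 2021). The lower bound uses the codes that Chen and Cramer (2006) use for multiplicative secret sharing.

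We set up the problem in section \ref{sec:problem}. Section \ref{sec:times} describes the optimal switching times, section \ref{sec:value} reduces the value function to a static problem, and section \ref{sec:method} gives the method. Section \ref{sec:examples} contains two standard models and the examples that prove the lower bound. Section \ref{sec:end} concludes, and the appendix states the results that we quote.

\section{Optimal Switching Problems with $k$ Facilities}\label{sec:problem}

Let $W$ be a standard Brownian motion with its augmented filtration. The price solves
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
and never leaves an open interval $\I$. The coefficients are locally Lipschitz, and $\sigma>0$. We choose the unit of time so that the discount rate is one.

A \emph{regime} is the set $z\subseteq[k]=\{1,\dots,k\}$ of open facilities. Facility $i$ costs $L_i>0$ to open and $C_i>0$ to close, so a change of regime costs
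\[
H(z,z')\triangleq\sum_{i\in z'\setminus z}L_i+\sum_{i\in z\setminus z'}C_i .
\]
A strategy is an adapted, right-continuous process $Z$ of regimes with $Z_{0-}=z$ and finitely many jumps in bounded intervals. Its payoff and the value function are
\[
J(Z)\triangleq\E^x\Big[\int_0^\infty e^{-t}f(X_t,Z_t)\,dt-\sum_{t\ge0}e^{-t}H(Z_{t-},Z_t)\Big],
\qquad v(x,z)\triangleq\sup_Z J(Z).
\]
The profit rate $f$ is continuous in $x$. With $\bar f\triangleq\max_z|f(\cdot,z)|$, we assume that
$\bar g(x)\triangleq\E^x\int_0^\infty e^{-t}\bar f(X_t)\,dt$ is finite for every $x$.

Write $\Delta_if(x,z)\triangleq f(x,z\cup\{i\})-f(x,z\setminus\{i\})$. Throughout the paper we assume \emph{complementarity}:
\begin{equation}\tag{C}
\Delta_if(x,z)\text{ is nondecreasing in $x$ and in $z$, for every $i$.}
\end{equation}
Adding the elements of $z\setminus z'$ one at a time shows that (C) is equivalent to
\begin{equation}\label{eq:lattice}
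f(x,z\cap z')+f(x',z\cup z')\ge f(x,z)+f(x',z')\qquad\text{whenever }x\le x'.
\end{equation}
The cost $H$ satisfies the triangle inequality. A check for each facility also gives
\begin{equation}\label{eq:H}
H(z\cap z',y\cap y')+H(z\cup z',y\cup y')\le H(z,y)+H(z',y').
\end{equation}

\subsection{Characterization of switching times}\label{sec:times}

Since an immediate switch is allowed, $-C_i\le\Delta_iv\le L_i$. We call $z$ \emph{up-stable} at $x$ if $\Delta_iv(x,z)<L_i$ for all $i\notin z$. We call it \emph{down-stable} if $\Delta_iv(x,z)>-C_i$ for all $i\in z$, and \emph{stable} if it is both. The \emph{relay strategy} $Z^*$ waits while the regime is stable at $X_t$. Otherwise it switches the first facility that violates stability, and repeats this at the same instant until the regime is stable. The first lemma is standard.

\begin{lemma}\label{lem:dp}
The function $v$ is continuous in $x$, and the relay strategy is well defined and optimal.
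\end{lemma}
\begin{proof}
Let $\mathcal Mu(x,z)$ be the maximum of $u(x,z')-H(z,z')$ over the regimes $z'$ that differ from $z$ in one facility. Let $v_0$ be the payoff of never switching, and put
\[
v_{n+1}(x,z)=\sup_\tau\E^x\Big[\int_0^\tau e^{-t}f(X_t,z)\,dt+e^{-\tau}\mathcal Mv_n(X_\tau,z)\one_{\{\tau<\infty\}}\Big].
\]
The sequence increases, $|v_n|\le\bar g$, and $v_n-v_0$ is excessive. Its limit $u$ is a fixed point of the recursion by monotone convergence. Moreover, $u-v_0$ is excessive, and $v_0$ is a difference of finite excessive functions. Hence $u$ is continuous by Proposition \ref{prop:stop}. Excessivity and $u\ge\mathcal Mu$, applied between and at the switches of any strategy, give $v\le u$.

Consider the relay strategy defined with $u$ in place of $v$. It switches when $u=\mathcal Mu$. Let $\theta_n$ be the time of its $n$th single switch and $\zeta_n$ the resulting regime. Then
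\[
u(X_{\theta_n},\zeta_n)-u(X_{\theta_n},\zeta_{n-1})\ge\min_i\min(L_i,C_i)>0 .
\]
Any $2^k$ consecutive switches contain a cycle of regimes. If $\theta_n$ had a finite limit, the sums of the left side over late cycles would tend to zero, which is impossible. So $\theta_n\to\infty$.

The process $e^{-t}\bar g(X_t)$ is of class (D) and tends to zero. By Proposition \ref{prop:stop}, applied $n$ times, $u(x,z)$ equals the expected payoff up to the $n$th switch plus $\E^x[e^{-\theta_n}u(X_{\theta_n},\zeta_n);\theta_n<\infty]$. The last term tends to zero. Thus this strategy attains $u$, and $u=v$.
\end{proof}

\begin{lemma}\label{lem:super}
The value function satisfies \textup{(C)}.
\end{lemma}
\begin{proof}
Drive $X$ and $X'$ from $x\le x'$ by the same Brownian motion, so that $X\le X'$. If $Z$ and $Z'$ are strategies from $z$ and $z'$, then $Z\cap Z'$ and $Z\cup Z'$ are strategies from $z\cap z'$ and $z\cup z'$. Use the first with $X$ and the second with $X'$. By \eqref{eq:lattice} and \eqref{eq:H}, the sum of the two payoffs does not decrease. Taking suprema gives \eqref{eq:lattice} for $v$.
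\end{proof}

It follows that up-stability persists when the price falls, and down-stability persists when it rises. The prices at which a regime is stable therefore form an open interval. It also follows that the regimes that are up-stable at $b$ are closed under intersection, and the down-stable ones under union. They include $[k]$ and $\emptyset$, respectively. We may thus define
\[
\Psi_{a,b}(z)\triangleq
\begin{cases}
\text{the smallest superset of $z$ that is up-stable at $b$},&a\le b,\\
\text{the largest subset of $z$ that is down-stable at $b$},&a>b.
\end{cases}
\]

\begin{lemma}\label{lem:erase}
If $X$ stays between $a=X_s$ and $b=X_t$ during $[s,t]$, then $Z^*_t=\Psi_{a,b}(Z^*_s)$.
\end{lemma}
\begin{proof}
Let $a\le b$; the other case is symmetric. Put $z=Z_s^*$ and $z'=\Psi_{a,b}(z)$. At every price in $[a,b]$, the regime $z$ is down-stable and $z'$ is up-stable. By Lemma \ref{lem:super}, from a regime between $z$ and $z'$ the strategy can neither close a member of $z$ nor open a facility outside $z'$. Hence $z\subseteq Z^*_t\subseteq z'$. Since $Z^*_t$ is up-stable at $b$, it equals $z'$.
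\end{proof}

Fix $t$. Let $t_0\le t_1$ be the first times at which $X$ attains its two extreme values on $[0,t]$. For $j\ge1$, let $t_{j+1}$ be the last time in $[t_j,t]$ at which $X$ is farthest from $X_{t_j}$. For $j\le0$, let $t_{j-1}$ be the first time in $[0,t_j]$ at which $X$ is farthest from $X_{t_j}$. The sequence $a_j=X_{t_j}$, $j\in\mathbb Z$, is the \emph{residue} of the path on $[0,t]$.

\begin{theorem}\label{thm:memory}
Assume \textup{(C)} and fix the initial state. The optimal regime $Z_t^*$ depends on the price path only through its residue on $[0,t]$. More precisely, for all sufficiently large $n$,
\[
Z_t^*=\Psi_{a_{n-1},a_n}\circ\cdots\circ\Psi_{a_{-n},a_{-n+1}}(Z_0^*).
\]
\end{theorem}
\begin{proof}
By induction, $X$ stays between $a_j$ and $a_{j+1}$ on $[t_j,t]$ if $j\ge0$, and on $[0,t_{j+1}]$ if $j\le0$. So Lemma \ref{lem:erase} applies on every $[t_j,t_{j+1}]$.

As $j\to-\infty$, the times $t_j$ converge, so $a_{j+1}-a_j\to0$ and the range of $X$ on $[0,t_j]$ shrinks to $\{x\}$. The regime $Z_0^*$ is stable near $x$. Hence $Z^*_{t_{-n}}=Z^*_0$ for large $n$.

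There are finitely many switches in $[0,t]$, so $Z^*_{t_n}$ is eventually constant. For large $n$ this regime is stable at $a_n$ and at $a_{n+1}$, and hence between them. No switch occurs in $(t_n,t]$, and $Z^*_{t_n}=Z^*_t$.
\end{proof}

\subsection{Characterization of the value function}\label{sec:value}

The maps $\Psi_{a,b}$ involve the unknown function $v$. We shall not compute them. We use only their existence, which tells us what a strategy has to remember.

Take a grid $x_0<\dots<x_N$ in $\I$, with mesh at most $h$, that has the initial price as an interior point. Let $\tau$ be the hitting time of $\{x_0,x_N\}$. Put $T_0=0$, and let $T_{n+1}$ be the first time after $T_n$ at which $X$ reaches a new grid point, with $T_{n+1}=\infty$ if $T_n\ge\tau$. Then $S_n\triangleq X_{T_n}$ is a birth--death chain that ends at $x_0$ or $x_N$. Put $\xi_t=S_n$ on $[T_n,T_{n+1})$, and
\[
p_j^\pm\triangleq\E^{x_j}[e^{-T_1};S_1=x_{j\pm1}],\qquad \ell_j\triangleq1-p_j^+-p_j^- ,
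\]
with $p^\pm_0=p^\pm_N=0$. Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $\frac12\sigma^2u''+\mu u'=u$. Then
\begin{equation}\label{eq:p}
p_j^\pm=\frac{\psi(x_j)\varphi(x_{j\mp1})-\psi(x_{j\mp1})\varphi(x_j)}
{\psi(x_{j\pm1})\varphi(x_{j\mp1})-\psi(x_{j\mp1})\varphi(x_{j\pm1})},\qquad 0<j<N.
\end{equation}

Let $J^\xi$ be the payoff with $f(\xi_t,Z_t)$ in place of $f(X_t,Z_t)$. The \emph{grid problem} is to maximize $J^\xi$ by switching only at the times $T_n$. It is a finite discounted decision problem, and its value is the unique solution of
\begin{equation}\label{eq:bellman}
w(x_j,z)=\max_{z'}\big\{-H(z,z')+\ell_jf(x_j,z')+p_j^+w(x_{j+1},z')+p_j^-w(x_{j-1},z')\big\}.
\end{equation}
To compare it with $v$, let $\vartheta$ be the largest expected time to reach the grid from a point of $[x_0,x_N]$, and put
\[
\Lambda\triangleq\E^x\sum_{n\ge1}e^{-T_n},\qquad
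\mathcal E\triangleq\E^x\int_0^\infty e^{-t}\max_z|f(X_t,z)-f(\xi_t,z)|\,dt .
\]
The following bound involves neither $k$ nor the switching costs.

\begin{lemma}\label{lem:grid}
Suppose that on $[x_0,x_N]$ each $f(\cdot,z)$ is bounded by $M$ and is $M$-Lipschitz. Then $|J-J^\xi|\le\mathcal E$ for every strategy of finite cost, and for $0<\delta\le1$,
\[
-\mathcal E\le v(x,z)-w(x,z)\le\mathcal E+M\big((2+h\Lambda)\delta+4\vartheta/\delta\big).
\]
\end{lemma}
\begin{proof}
Only the last inequality needs proof. Let $\mathcal T$ consist of the times at which $X$ is on the grid, together with $[\tau,\infty)$.

We first show that $J^\xi\le w(x,z)$ for a strategy whose switching times $\theta_n$ all lie in $\mathcal T$. Define $\hat f$ by
\[
w(x_j,z)=\ell_j\hat f(x_j,z)+p_j^+w(x_{j+1},z)+p_j^-w(x_{j-1},z).
\]
Then $\hat f\ge f$, and $w(x_j,z)=\E^{x_j}\int_0^\infty e^{-t}\hat f(\xi_t,z)\,dt$. By the strong Markov property, adding the $n$th switch to the first $n-1$ changes the expected discounted integral of $\hat f$ by
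\[
\E^x\big[e^{-\theta_n}\big(w(\xi_{\theta_n},Z_{\theta_n})-w(\xi_{\theta_n},Z_{\theta_n-})\big)\big].
\]
By \eqref{eq:bellman} and the triangle inequality, this is at most the expected discounted cost of the switch. Summing over $n$ proves the claim.

Now let $Z$ be arbitrary. For $u\in[0,\delta)$ put $s_n=u+n\delta$. Let $Z^u$ equal $z$ before $s_0$ and $Z_{s_n}$ on $[s_n,s_{n+1})$. Its discounted switching cost is at most that of $Z$. Its expected profit after time $u$, averaged over $u$, is
\[
\frac1\delta\int_0^\delta\E^x\int_0^\infty e^{-(s+r)}f(\xi_{s+r},Z_s)\,ds\,dr .
\]
A jump at $T_n$ contributes at most $hre^{-T_n}$ to $\int_0^\infty e^{-(s+r)}|\xi_{s+r}-\xi_s|\,ds$. The factor $e^{-r}$ and the interval $[0,u)$ each cost at most $M\delta$. So $J^\xi(Z^u)\ge J^\xi(Z)-M(2+h\Lambda)\delta$ for some $u$.

Finally, postpone the switch of $Z^u$ at $s_n$ to $s_n'=\inf(\mathcal T\cap[s_n,\infty))$, and merge simultaneous switches. The cost does not increase. The regime is altered only on the intervals $[s_n,s_n')$, whose mean lengths are at most $\vartheta$. The loss is at most $2M\vartheta\sum_ne^{-s_n}\le4M\vartheta/\delta$, and the resulting strategy switches only in $\mathcal T$.
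\end{proof}

On the grid, the residue is a finite word $\rho_n$ that can be updated step by step. Start with $\rho_0=(x)$. To obtain $\rho_{n+1}$, append $S_{n+1}$ to $\rho_n$ and apply the following rule as long as possible, always to the first eligible pair:
\begin{quote}
if $j\ge i+2$ and the letters $a_{i+1},\dots,a_{j-1}$ all lie in the closed interval between $a_i$ and $a_j$, delete them.
\end{quote}
If $\rho_n=(a_0,\dots,a_r)$, then consecutive letters differ, and there are times $0=n_0<\dots<n_r=n$ such that
\begin{equation}\label{eq:between}
S_{n_i}=a_i,\qquad S\text{ stays between $a_{i-1}$ and $a_i$ on }[n_{i-1},n_i].
\end{equation}
Indeed, appending and deleting both preserve these properties.

\begin{lemma}\label{lem:word}
The grid problem has an optimal strategy whose regime on $[T_n,T_{n+1})$ is a function of $\rho_n$ alone.
\end{lemma}
\begin{proof}
Choose $\lambda\ge2\max_jp_j^\pm/\ell_j$. Let $P$ be the transition matrix with $P(x_j,x_{j\pm1})=p_j^\pm/(\lambda\ell_j)$ and the remaining mass on the diagonal. Write \eqref{eq:bellman} as $w=\max_{z'}\{-H+Kw\}$, and put $K'w=(f+\lambda Pw)/(1+\lambda)$.

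The differences $w-Kw$ and $w-K'w$ are positive multiples of each other. They are nonnegative, and by the triangle inequality they vanish at every maximizer $z'$. Since also $w(\cdot,z)\ge w(\cdot,z')-H(z,z')$, we obtain
\begin{equation}\label{eq:lazy}
w=\max_{z'}\{-H+K'w\}.
\end{equation}
The off-diagonal entries of $P$ are at most $1/2$, so $P$ preserves monotonicity in the price and $K'$ preserves (C). The maximization preserves (C) as well: take the intersection and the union of two maximizers, and use \eqref{eq:lattice} and \eqref{eq:H}. Iterating the contraction \eqref{eq:lazy} from zero shows that $w$ satisfies (C).

Define stability and the relay strategy with $w$ in place of $v$. If some $z'\ne z$ is a maximizer in \eqref{eq:bellman}, then, because costs are additive, each facility in which they differ violates the stability of $z$. So a stable regime is its own maximizer. Each switch of the relay strategy raises $w$ by exactly its cost. The strategy therefore selects a maximizer at every step, and is optimal. The proof of Lemma \ref{lem:erase} applies to it unchanged, and \eqref{eq:between} completes the proof.
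\end{proof}

There are exponentially many words in $N$. The next lemma shows that only short ones matter, whatever the diffusion.

\begin{lemma}\label{lem:short}
For an integer $d\ge1$, let $\bar n$ be the first $n$ at which $\rho_n$ has more than $4d+1$ letters. Put $T_{\bar n}=\infty$ if there is none. For every integer $m\ge1$,
\[
\gamma\triangleq\E^xe^{-T_{\bar n}}\le\frac\Lambda m+2(N+1)\,m(m+1)\,2^{-d}.
\]
\end{lemma}
\begin{proof}
Let $\rho_n=(a_0,\dots,a_r)$ and $l_i=|a_i-a_{i-1}|$. No deletion is possible, so the letters alternately rise and fall, and $l_{i-1}\ge l_i$ implies $l_i>l_{i+1}$. Hence for some $s$,
\[
l_1<\dots<l_s\qquad\text{and}\qquad l_{s+1}>\dots>l_r .
\]
Let $y=a_r$, and let $a_i$ be a peak with $s<i<r$. The successive intervals are nested, so $a_{i-1}\le y<a_i$, and by \eqref{eq:between} the chain does not exceed $a_i$ on $[n_{i-1},n]$. Thus $n_i$ lies in a completed excursion from $y$ with maximum $a_i$, and no later excursion up to time $n$ is higher. The last excursion with this maximum is a strict record when the excursions from $y$ are read backwards. These peaks have different heights, so they give different records.

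In the same way, the peaks with $0<i<s$ give different strict records among the completed excursions from $x$, read forwards. If $R'$ and $R''$ are the two numbers of records, then $r\le2(R'+R'')+4$. So $r>4d$ forces $\max(R',R'')\ge d$.

Given that the chain completes $j$ excursions from a point, these excursions are independent and identically distributed. Breaking ties at random, their number of strict records in either direction is at most the number $R$ of records of a uniform permutation. Now $\E2^R=\prod_{i\le j}(1+1/i)=j+1$. Markov's inequality and a union bound over the point, the direction and $j\le m$ give
\[
\mathbb P(\bar n\le m)\le2(N+1)m(m+1)2^{-d}.
\]
On the remaining event $e^{-T_{\bar n}}\le e^{-T_m}$, and $\E^xe^{-T_m}\le\Lambda/m$.
\end{proof}

Let $\mathcal R$ be the set of words that can occur before $\bar n$. It has at most $(N+2)^{4d+1}$ elements. For $\rho\in\mathcal R$, let $x_{j(\rho)}$ be its last letter and $\rho^\pm$ its successors after a step up or down. The weights
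\[
\nu(\rho)\triangleq\E^x\sum_{n<\bar n}e^{-T_n}\one_{\{\rho_n=\rho\}}
\]
are the unique solution of the linear system
\begin{equation}\label{eq:nu}
\nu(\rho')=\one_{\{\rho'=\rho_0\}}+\sum_{(\rho,\pm):\,\rho^\pm=\rho'}\nu(\rho)\,p^\pm_{j(\rho)},\qquad\rho'\in\mathcal R.
\end{equation}
For a table $\zeta=(\zeta_\rho)_{\rho\in\mathcal R}$ of regimes, viewed as a subset of $\mathcal R\times[k]$, define
\[
\Phi(\zeta)\triangleq-H(z,\zeta_{\rho_0})+\sum_{\rho\in\mathcal R}\nu(\rho)
\Big[\ell_{j(\rho)}f(x_{j(\rho)},\zeta_\rho)-\sum_{\pm:\,\rho^\pm\in\mathcal R}p_{j(\rho)}^\pm H(\zeta_\rho,\zeta_{\rho^\pm})\Big].
\]
Let $Z^\zeta$ be the strategy that moves to $\zeta_{\rho_n}$ at time $T_n$ for $n<\bar n$, and never switches afterwards.

\begin{proposition}\label{prop:static}
The set function $\Phi$ is supermodular. If $|f|\le M$ on the grid and $\zeta$ maximizes $\Phi$, then
\[
|\Phi(\zeta)-w(x,z)|\le M\gamma\qquad\text{and}\qquad J^\xi(Z^\zeta)\ge w(x,z)-2M\gamma .
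\]
\end{proposition}
\begin{proof}
Supermodularity follows from \eqref{eq:lattice} and \eqref{eq:H}. For any table, $\Phi(\zeta)$ is the part of $J^\xi(Z^\zeta)$ that accrues strictly before $T_{\bar n}$. Hence $\Phi(\zeta)-M\gamma\le J^\xi(Z^\zeta)\le w$. The optimal strategy of Lemma \ref{lem:word} follows some table $\zeta^*$ before $T_{\bar n}$ and earns at most $M\gamma$ afterwards. Hence $w\le\Phi(\zeta^*)+M\gamma$.
\end{proof}

\subsection{Direct method for a solution}\label{sec:method}

Let $A\ge1$ and $0<\eps\le1/2$. A problem with initial state $(x,z)$ is \emph{$(A,\eps)$-localized} if it comes with a compact interval $\I_0\subset\I$, containing $[x-\eps^A,x+\eps^A]$, with two properties.
\begin{itemize}
\item[(L1)] The length of $\I_0$ is at most $\eps^{-A}$. On $\I_0$, the same bound holds for $|\mu|$, $\sigma$, $1/\sigma$, $\bar f$ and the Lipschitz constants of the functions $f(\cdot,z)$.
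\item[(L2)] The hitting time $\tau$ of the endpoints of $\I_0$ satisfies
\[
\E^x\Big[e^{-\tau}\bar f(X_\tau)+\int_\tau^\infty e^{-t}\bar f(X_t)\,dt\Big]\le\eps/10 .
\]
\end{itemize}
These conditions put no restriction on the switching costs. We count as one \emph{operation} an arithmetic operation or comparison on real numbers, or an evaluation of $f$, $\psi$ or $\varphi$. The method is as follows.
\begin{enumerate}
\item Place a grid on $\I_0$ and compute $p_j^\pm$ from \eqref{eq:p}.
\item List the words in $\mathcal R$ and solve \eqref{eq:nu}.
\item Maximize $\Phi$ by Proposition \ref{prop:sfm}. Return the maximum and the strategy $Z^\zeta$ of a maximizer.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every $(A,\eps)$-localized problem satisfying \textup{(C)}, the method returns a number within $\eps$ of $v(x,z)$ and a strategy with payoff at least $v(x,z)-\eps$. It is deterministic and uses at most
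\[
k^{C}\exp\big(CA^2\log^2(1/\eps)\big)
\]
operations, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Put $M=\eps^{-A}\ge2$ and $h=M^{-22}$. Divide $\I_0$ on each side of $x$ into cells with lengths in $[h/2,h]$. Then $N\le2M/h$ and $\mathcal E\le Mh+\eps/10$.

Within distance $h$ of $x_j$ in $\I_0$, the generator applied to $(y-x_j)^2$ equals $\sigma^2(y)+2\mu(y)(y-x_j)$. This lies between $1/(2M^2)$ and $2M^2$. Dynkin's formula gives $\vartheta\le2M^2h^2$. Its discounted version gives $(h^2/4)(p_j^++p_j^-)\le2M^2\ell_j$. Here $\ell_j$ is the mean discounted duration of a step, and the discounted durations of all steps add up to one. Hence $\Lambda\le8M^2/h^2$.

With $\delta=h^{3/2}$, Lemma \ref{lem:grid} yields
\[
-\mathcal E\le v-w\le\mathcal E+18M^3\sqrt h\le\mathcal E+\eps/5 .
\]
In Lemma \ref{lem:short}, take $m$ to be a sufficiently large fixed power of $M$, rounded up, and then $d=O(\log M)$, so that $M\gamma\le\eps/10$. By Proposition \ref{prop:static}, both errors in the theorem are at most $2\mathcal E+\eps/5+2M\gamma\le\eps$.

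Finally, $(N+2)^{4d+1}=\exp(O(\log^2M))$, and all three steps are polynomial in this number and in $k$.
\end{proof}

\begin{remark}
Some condition on the interaction is necessary. Let all costs be $1/(4k)$. The value is $0$ for $f=0$, and at least $3/4$ for $f(x,z)=\one_{\{z=z^*\}}$. If $z^*$ is unknown, telling these cases apart takes on the order of $2^k$ evaluations.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Two standard models}

\begin{example}[Resource extraction]
Let $dX_t=bX_t\,dt+sX_t\,dW_t$ on $(0,\infty)$, with $b<1$ and $s>0$. Let $f(x,z)=xQ(z)-K(z)$, where the output $Q$ is nondecreasing and supermodular and the operating cost $K$ is submodular. Choose units so that both take values in $[0,1]$. Then (C) holds and $\bar f(x)\le1+x$.

Here $\psi(x)=x^{\gamma_+}$ and $\varphi(x)=x^{\gamma_-}$, with $\gamma_+>1$ and $\gamma_-<0$. For $\I_0=[\eps^a,\eps^{-a}]$, the expectation in (L2) is $O(\eps^{a(\gamma_+-1)}+\eps^{a|\gamma_-|})$. Taking $a$ large, the problem is $(A,\eps)$-localized for every $\eps\le1/2$, with $A$ depending only on $b$, $s$ and $x$.
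\end{example}

\begin{example}[Ornstein--Uhlenbeck price]
Let $dX_t=b(m-X_t)\,dt+s\,dW_t$, with $b,s>0$. Let $f(x,z)=x\sum_{i\in z}Q_i-K(z)$, with $Q_i\ge0$, $\sum_iQ_i\le1$ and $K$ as above. The functions $\psi$ and $\varphi$ grow faster than any power at $+\infty$ and $-\infty$, respectively. So $\I_0=[-\eps^{-a},\eps^{-a}]$ works for large $a$, and again $A$ depends neither on $k$ nor on $\eps$.
\end{example}

\subsection{Examples that are hard for every method}

We now show that $\log^2(1/\eps)$ is the right exponent. We hide one bit in the leaves of a tree, so that it cannot be learned from a small set of leaves. The nodes of the tree then become nested oscillations of the price, and the value function reveals the bit.

\begin{lemma}\label{lem:code}
Let $t=11^i$ with $i\ge1$, and let $B=968t$. There are a function $G$ on the subsets of $[B]$, a number $\bar G\in[0,B]$ and two random subsets $O^0,O^1$ of $[B]$ with these properties.
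\begin{itemize}
\item[(a)] $G$ is supermodular, $G(\emptyset)=0$, and adding an element raises $G$ by $0$ or $1$.
\item[(b)] $G(O^b)=\bar G+t(b-1)$ always, for $b=0,1$.
\item[(c)] $O^0\cap T$ and $O^1\cap T$ have the same law whenever $|T|\le t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathbb F=\mathbb F_{121}$. Take a curve as in Proposition \ref{prop:curve}, a rational point $P_\infty$ and $8t$ other rational points. Let $U,V\subseteq\mathbb F^{8t}$ be the spaces obtained by evaluating $\mathcal L(3tP_\infty)$ and $\mathcal L(6tP_\infty)$ at those points. Coordinatewise products of two words of $U$ lie in $V$. By Proposition \ref{prop:curve}, $U$ projects onto any $t$ coordinates, and a nonzero word of $V$ has at least $2t$ nonzero coordinates.

Identify $[B]$ with $[8t]\times\mathbb F$. To $(l,a)$ attach the linear functional $(y,y')\mapsto y_l+ay'_l$ on $V\oplus U$. Let $G(Y)$ be $|Y|$ minus the rank of the functionals attached to $Y$. Rank is submodular, which gives (a).

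The graph of a word $\omega\in\mathbb F^{8t}$ has $8t$ elements and rank $\dim(V+\omega U)$. Let $\omega_0$ be the indicator of the first $t$ coordinates. The rank is $\dim V$ if $\omega\in U$. If $\omega\in\omega_0+U$, it is $\dim(V+\omega_0U)=\dim V+t$, because $\omega_0U$ has dimension $t$ and meets $V$ only in zero.

Let $O^1$ and $O^0$ be the graphs of uniform words of $U$ and of $\omega_0+U$. Then (b) holds with $\bar G=8t-\dim V$. Any $t$ coordinates of either word are uniformly distributed, which gives (c).
\end{proof}

Fix a depth $D\ge2$. For $0\le j\le D$ put
\[
t_j=11^{D+1-j},\qquad R_j=968\,t_j,\qquad R=R_0 .
\]
Put $B_0=1$, and $B_j=R_j$ for $j\ge1$. Let $G_j$ and $\bar G_j$ come from Lemma \ref{lem:code} with $t=t_j$. Below, $c$ and $C$ are positive absolute constants, and $\poly$ is a quantity bounded by an absolute power of $R$. Note that $C^D\le\poly$.

A \emph{node} of level $j$ is a sequence $u=(q_0,\dots,q_j)$ with $q_i\in[B_i]$. The root is $o=(1)$, the children of $u$ are written $uq$, and the nodes of level $D$ are the leaves. Starting from a bit $b_o$, we label the tree downwards. At a node $u$ of level $j<D$ with bit $b_u$, draw an independent copy $O_u$ of $O^{b_u}$ with $t=t_{j+1}$, and set $b_{uq}=\one_{\{q\in O_u\}}$.

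\begin{lemma}\label{lem:embed}
Let $\beta=1/\cosh(1/R)$. Consider the grid of integers in $[-R^2,R^2]$, with $p_j^\pm=\beta/2$ at interior points. There are $k\le\poly$, switching costs, and numbers $w_0$ and $\eta\ge1/\poly$ such that every labelling obtained as above has a profit function $f$ with these properties.
\begin{itemize}
\item[(a)] $f$ satisfies \textup{(C)}, and $|f|\le\poly$.
\item[(b)] $f(\cdot,z)$ depends on the labelling only through a set of at most $B_D$ leaves, determined by $z$.
\item[(c)] $w(0,\emptyset)=w_0+\eta\,b_o$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $F=(1-\beta)f$. The grid problem is the discrete-time problem for a simple random walk $S$ with $S_0=0$, reward $F$ per step and discount factor $\beta$. We let the walk stay at $\pm R^2$ once it arrives there. As in the derivation of \eqref{eq:lazy}, this does not change $w$.

\smallskip\noindent\emph{(1) Counters and episodes.}
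For each level $j$ define a counter $q_j\in\{0,\dots,B_j+1\}$. It starts at zero and is reset to zero when $S=-R_j$. It rises by one when $q_j\le B_j$ and $S$ reaches $R_j+q_j+1$. A node $u$ of level $j$ is \emph{current} if it equals $(q_0,\dots,q_j)$. An \emph{episode} of $u$ is a maximal time interval during which $u$ is current.

The thresholds of level $j+1$ lie strictly inside $(-R_j,R_j)$. Hence an episode of $u$ begins with a rise of $q_j$ at $x_u\triangleq R_j+q_j$, and ends when $S$ reaches $-R_j$ or $x_u+1$. The counters $q_0,\dots,q_{j-1}$ do not change at its beginning, during it, or at its end. The visits to $x_u$ divide the episode into \emph{cycles}. At the start of a cycle, all deeper counters are at their maxima. So all cycles of $u$ have the same law given the past, counters included.

Let $\nu(u)=\E\sum_n\beta^n\one_{\{u\text{ is current at }n\}}$. We claim that for $u$ of level $j$,
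\begin{equation}\label{eq:occupation}
\nu(u)\ge c^{j+1}\pi_j,\qquad\text{where }\pi_j\triangleq1/(t_1\cdots t_j).
\end{equation}
For a walk started at $y\in(0,l)$ and stopped at $\{0,l\}$, the discounted probability of reaching $l$ is $\sinh(y/R)/\sinh(l/R)$. The mean discounted duration is
\[
\frac{2\sinh(y/2R)\sinh((l-y)/2R)}{(1-\beta)\cosh(l/2R)} .
\]
For $l\le4R$, these are within constant factors of $y/l$ and $y(l-y)$. In particular $\nu(o)\ge c$.

A cycle of a node $u$ of level $j<D$ has mean length at most $CR_j$. It reaches $-R_{j+1}$ with discounted probability at least $c/R_j$. From there it reaches $R_{j+1}+q$ with discounted probability at least $c$. This starts an episode of $uq$, of mean discounted length at least $cR_j$, inside the same cycle. Hence $\nu(uq)\ge c\,\nu(u)/t_{j+1}$, and \eqref{eq:occupation} follows.

For a node $u$ of level $j<D$, define on $[-R_j,x_u+1]$
\[
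d_u(y)=1-2\,\frac{\cosh((x_u+\frac12-y)/R)-\cosh(1/2R)}{\cosh((x_u+\frac12+R_j)/R)-\cosh(1/2R)} .
\]
Then $d_u(-R_j)=-1$ and $d_u(x_u)=d_u(x_u+1)=1$. The increments of $d_u$ on $[-R_j,x_u]$ are at least $\delta_0\triangleq cR^{-2}$, where we take $c\le1$. By the choice of $\beta$, the quantity
\begin{equation}\label{eq:d}
r_u\triangleq d_u(y)-\tfrac\beta2\big(d_u(y-1)+d_u(y+1)\big),\qquad-R_j<y\le x_u,
\end{equation}
does not depend on $y$. Taking $y=x_u$ shows that $0\le r_u\le2$.

\smallskip\noindent\emph{(2) Facilities and profits.}
For each level $j$ and each $q\in[B_j+1]$ there is a \emph{recorder} $(j,q)$. Both of its switching costs equal a number $\kappa$, chosen below. For an arbitrary regime $z$, let $q_j(z)$ be the number of open recorders of level $j$, and put $s_j(z)=q_0(z)+\dots+q_j(z)$. We use these numbers to define the nodes that are current in $z$.

For each $j<D$ and $s\in[R]$ there is a \emph{group} $(j,s)$ of facilities, indexed by $[B_{j+1}]$. All their switching costs equal $1$. Let $Y_{j,s}\subseteq[B_{j+1}]$ be the set of open members. For a node $u$ of level $j$, write $Y_u=Y_{j,s}$, where $s\le R$ is the sum of the entries of $u$. We call this group \emph{active} while $u$ is current. Put
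\[
\lambda_{j,s}(z)=\begin{cases}
r_u,&\text{if the group $(j,s)$ is active, with current node $u$},\\
20\,(s_j(z)-s)-5,&\text{otherwise}.
\end{cases}
\]

For a child $u'=uq$ of level $j$, put $\chi_{u'}=\one_{\{q\in Y_u\}}$. Put $\chi_o=1$. Let $\nu^>(u')$ be the expected discounted time during which $u$ is current and $q_j>q$. We define one term for each node:
\begin{align*}
\Pi_o&=\frac{\pi_1}{\nu(o)}\one_{\{o\text{ current}\}}\big(G_1(Y_o)-\bar G_1\big),\\
\Pi_{u'}&=\frac{\pi_{j+1}}{\nu(u')}\one_{\{u\text{ current}\}}\,\chi_{u'}
\Big(G_{j+1}(Y_{u'})-\frac{\nu(u')\bar G_{j+1}+\nu^>(u')G_{j+1}([B_{j+1}])}{\nu(u)}\Big),&&1\le j<D,\\
\Pi_{u'}&=\frac{\pi_D}{\nu(u)}\one_{\{u\text{ current}\}}\,\chi_{u'}(b_{u'}-1),&&j=D.
\end{align*}
Let $\Pi$ be $\eta$ times the sum of these terms. In any regime at most $R$ terms are nonzero, and by \eqref{eq:occupation} each has size at most $\poly$. So we can choose $\eta\ge1/\poly$, the same for all labellings, such that
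\begin{equation}\label{eq:small}
|\Pi|\le\delta_0(1-\beta)/2\le1 .
\end{equation}
Finally, let
\[
F(y,z)=3\kappa\sum_{\text{open recorders }(j,q)}\big(\one_{\{y\ge R_j+q\}}-\one_{\{y\le-R_j\}}\big)
+K_0\,s_D(z)^2+\sum_{j,s}\lambda_{j,s}(z)|Y_{j,s}|+\Pi(z).
\]
Here $K_0\le\poly$ is twice a uniform bound on the absolute value of the last two terms together. Then $\kappa\le\poly$ is chosen so that switching one recorder changes the sum of the last three terms by less than $(1-\beta)\kappa$. Neither constant depends on the labelling.

Property (b) and the bound on $f$ are clear. Only the first term depends on $y$, and its marginals are nondecreasing in $y$. For (C), it remains to check that the mixed difference of $F$ in any two facilities is nonnegative.
\begin{itemize}
\item For two recorders, the second term contributes $2K_0$, which dominates the rest.
\item For two members of groups, only $\Pi$ contributes. With the recorders fixed, $\Pi$ is supermodular, because each $G_j$ is supermodular and nondecreasing.
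\item For a member of a group of level $j$ and a recorder of level at most $j$, the third term contributes at least $13$, and $\Pi$ at least $-4$.
\item For such a member and a recorder of level above $j$, no term depends on both.
\end{itemize}

\smallskip\noindent\emph{(3) Forced switches.}
If both costs of facility $i$ equal $\kappa_i$, then $|\Delta_iw|\le\kappa_i$. So a maximizer $z'$ in the Bellman equation at $y$ contains $i$ if $\Delta_iF(y,z')>2\kappa_i$, and omits $i$ if $\Delta_iF(y,z')<-2\kappa_i$. It leaves $i$ unswitched if $|\Delta_iF(y,z')|<(1-\beta)\kappa_i$.

An optimal strategy therefore has the following two properties, and we call any strategy that has them \emph{regular}. First, the recorder $(j,q)$ opens exactly at $R_j+q$ and closes exactly at $-R_j$, so the numbers $q_j(Z_n)$ are the counters of step (1). Second, an inactive group $(j,s)$ is entirely open if $s_j>s$, and entirely closed otherwise.

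Under a regular strategy, $Y_u$ is empty just before an episode of $u$. It is full if the episode ends at $x_u+1$, and empty if it ends at $-R_j$.

\smallskip\noindent\emph{(4) Switches within an episode.}
Let an episode of $u$ occupy the times $n_0\le n<n_1$. Let $\omega_n\in\{0,1\}$ be the state of one member of its group. By \eqref{eq:d} and summation by parts,
\[
\E\sum_{n_0\le n<n_1}\beta^nr_u\omega_n
=\E\Big[\sum_{n_0\le n\le n_1}\beta^nd_u(S_n)(\omega_n-\omega_{n-1})-\beta^{n_1}d_u(S_{n_1})\omega_{n_1}\Big].
\]
The last term is the same for all regular strategies. After subtracting the switching costs, an opening at $y$ has net cost $1-d_u(y)$, and a closing has net cost $1+d_u(y)$. Openings at $x_u$ and the forced switches at $n_1$ are thus free. Call any other switch of an active group \emph{wasteful}. It has net cost at least $\delta_0$.

The payoff of a regular strategy is therefore
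\[
J_0+\E\sum_n\beta^n\Pi(Z_n)-(\text{expected discounted net cost of wasteful switches}),
\]
where $J_0$ depends neither on the strategy nor on the labelling. Let $n'$ be the time of the first wasteful switch. Modify the strategy so that from $n'$ on it makes only the switches that regularity requires. This saves at least $\delta_0\E\beta^{n'}$. By \eqref{eq:small}, it loses at most that much in the middle term. We may thus restrict attention to regular strategies without wasteful switches.

\smallskip\noindent\emph{(5) The value.}
For such a strategy, and a function $\phi$ of the regime, put
\[
\langle\phi\rangle_u=\frac1{\nu(u)}\E\sum_n\beta^n\one_{\{u\text{ is current at }n\}}\phi(Z_n).
\]
The set $Y_u$ is chosen at the start of each cycle of $u$ and is constant during it, and all cycles have the same law. So the average of a function of $Y_u$ does not change when we also condition on the deeper counters. In particular, $\langle\chi_{uq}\rangle_{uq}=\langle\chi_{uq}\rangle_u$.

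Let $u'=uq$ have level $j<D$. While $u$ is current, $Y_{u'}$ is empty if $q_j<q$ and full if $q_j>q$. With the preceding observation, the constant in $\Pi_{u'}$ gives
\[
\E\sum_n\beta^n\Pi_{u'}(Z_n)=\pi_{j+1}\big\langle\chi_{u'}\big(G_{j+1}(Y_{u'})-\bar G_{j+1}\big)\big\rangle_{u'} .
\]
The same formula holds at the root. Put $V_j=\sum_u(b_u-1)\langle\chi_u\rangle_u$, the sum being over the nodes of level $j$. The leaves together contribute $\pi_DV_D$.

By Lemma \ref{lem:code}, for $u$ of level $j<D$, $\chi\in\{0,1\}$ and any set $Y$,
\[
\chi\big(G_{j+1}(Y)-\bar G_{j+1}\big)-|Y\setminus O_u|
\le\chi\big(G_{j+1}(O_u)-\bar G_{j+1}\big)=t_{j+1}\chi\,(b_u-1),
\]
with equality for $Y=O_u$. Also $-|Y_u\setminus O_u|=\sum_q(b_{uq}-1)\chi_{uq}$. Average the inequality, sum over the level, and multiply by $\pi_{j+1}$. This shows that level $j$ contributes at most $\pi_jV_j-\pi_{j+1}V_{j+1}$. The sum telescopes, and
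\[
\E\sum_n\beta^n\Pi(Z_n)\le\eta V_0=\eta(b_o-1).
\]
Equality holds for the strategy that opens $O_u$ at the start of every episode of $u$ and makes no other optional switch. This proves (c), with $w_0=J_0-\eta$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all sufficiently small $\eps$. There are a diffusion, a number $k\le1/\eps$, switching costs and a family of profit functions with $|f|\le1$, all giving $(1,\eps)$-localized problems that satisfy \textup{(C)}, with this property. Any randomized algorithm that, on every member of the family, estimates $v(0,\emptyset)$ within $\eps$ with probability at least $2/3$ evaluates $f$ at least
\[
\exp\big(c\log^2(1/\eps)\big)
\]
times in the worst case. The same holds for finding an $\eps$-optimal strategy. All data other than $f$, and all computation, may be given for free.
\end{theorem}
\begin{proof}
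We first realize the grid problem of Lemma \ref{lem:embed} by a diffusion. Interpolate $f$ linearly between integers and extend it as a constant beyond $\pm R^2$; this preserves (C). Divide $f$ and the costs by a common factor $\poly$, so that Lemma \ref{lem:grid} applies with $M=1$. We keep the names $w_0$ and $\eta\ge1/\poly$.

For $0<\upsilon<1/4$ and $a>0$, take $\I=\R$, $\mu=0$ and
\[
\sigma^2(y)=\frac2{a\,m(y)},\qquad m(y)=\upsilon+\frac1\upsilon\Big(1-\frac{\operatorname{dist}(y,\mathbb Z)}\upsilon\Big)^+ .
\]
From $0$ until it reaches $\pm1$, this diffusion has expected occupation density $\frac a2(1-|y|)m(y)$. By symmetry and periodicity, $p_j^\pm=\frac12\E e^{-aT}$, where $T$ is the step time for $a=1$. The mean of $T$ lies between two absolute constants. Its second moment is bounded, because the mean exit time from $(-1,1)$ is bounded over all starting points. For large $D$, we can therefore choose $a$ of order $R^{-2}$ such that $p_j^\pm=\beta/2$.

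The Green function of a cell is at most $\operatorname{dist}(y,\mathbb Z)$, so $\vartheta\le C\upsilon$. In the same way, one step contributes at most $C\upsilon$ to $\E\int|X_t-\xi_t|\,dt$. Also $\Lambda\le CR^2$ and $\E e^{-\tau}=1/\cosh R$. Lemma \ref{lem:grid}, with $h=1$ and $\delta=\sqrt\upsilon$, gives
\[
|v(0,\emptyset)-w(0,\emptyset)|\le C\big(R^2\sqrt\upsilon+e^{-R}\big)\le\eta/4,
\]
if $\upsilon$ is a suitable fixed negative power of $R$ and $D$ is large.

Take $\I_0=[-R^2,R^2]$. All quantities in (L1) are at most $\poly$, and the expectation in (L2) is at most $2/\cosh R$. So there is an absolute exponent $a_0$ such that, for large $D$ and $(11R)^{-a_0}<\eps\le R^{-a_0}$, the problems are $(1,\eps)$-localized, $k\le1/\eps$ and $\eps\le\eta/20$. These ranges cover all small $\eps$. An estimate of $v(0,\emptyset)$ within $2\eps$ determines $b_o$.

We next claim that the joint law of the bits of fewer than $t_{j+1}\cdots t_D$ leaves below a node $u$ of level $j$ does not depend on $b_u$. This is trivial for $j=D$. For $j<D$, fewer than $t_{j+1}$ children have at least $t_{j+2}\cdots t_D$ of these leaves below them. By Lemma \ref{lem:code}(c), the joint law of the bits of those children does not depend on $b_u$. By induction, the law of the chosen leaves below any other child does not depend on that child's bit. The subtrees are independent given the bits of the children, so the claim follows.

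Consider an algorithm that makes fewer than $t_1\cdots t_D/B_D$ evaluations, and fix its random seed. By Lemma \ref{lem:embed}(b), whether a given sequence of questions and answers occurs is decided by a fixed set of fewer than $t_1\cdots t_D$ leaves. Its probability is therefore the same for $b_o=0$ and $b_o=1$. The algorithm guesses a uniform $b_o$ correctly with probability at most $1/2$. Since $t_1\cdots t_D=11^{D(D+1)/2}$, $B_D$ is a constant, and $D\ge c\log(1/\eps)$, the bound for the value follows.

Finally, suppose that an algorithm returns an $\eps$-optimal strategy $Z$. Its expected switching cost does not involve $f$. Its expected profit is $\E f(X_{T'},Z_{T'})$, where $T'$ is an independent standard exponential time. With $O(\eps^{-2})$ further evaluations we can estimate this within $\eps$, with probability $9/10$. We then learn $b_o$ with probability at least $3/5$, so the same bound applies.
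\end{proof}

\section{Extensions and conclusions}\label{sec:end}

\subsection{Salvage values and substitutes}
The results need only $L_i+C_i>0$, so closing a facility may recover part of its opening cost. To see this, replace both costs by $(L_i+C_i)/2$, and subtract $(L_i-C_i)/2$ from the profit rate while $i$ is open. Integration by parts shows that all payoffs change by the same constant. Condition (C) is preserved, and Theorem \ref{thm:upper} applies if the modified problem is localized.

One may also exchange the words ``open'' and ``closed'' for any set of facilities. This covers two families that are complementary within themselves and substitutes for each other, when high prices favor one family and low prices the other.

\subsection{Conclusions}
For complementary facilities and an uncontrolled one-dimensional price, the $2^k$ regimes can be replaced as a state variable by the residue of the price path. For localized problems this gives a direct method that is polynomial in $k$, and the exponent $\log^2(1/\eps)$ in its cost has the optimal order. We have made no attempt to obtain practical constants.

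Two questions remain open. The diffusion in Theorem \ref{thm:lower} depends on $\eps$, so a faster method may exist for one fixed process such as geometric Brownian motion. Also, Egami (2007) lets the regime change the dynamics of the price. The weights \eqref{eq:nu} then depend on the strategy, and our reduction does not apply.

\appendix
\section{Summary of Results Used}

\begin{proposition}[Dayanik and Karatzas, 2003; El Karoui, 1981]\label{prop:stop}
Call $u\ge0$ excessive if $u(x)\ge\E^x[e^{-\tau}u(X_\tau);\tau<\infty]$ for all $x$ and all stopping times $\tau$. If $u$ is finite and excessive, then $u/\varphi$ is a concave function of $\psi/\varphi$. In particular, $u$ is continuous on $\I$.

If $r$ is continuous, and $e^{-t}r(X_t)$ is of class \textup{(D)} and tends to zero from every starting point, then $V(x)=\sup_\tau\E^x[e^{-\tau}r(X_\tau);\tau<\infty]$ is excessive, and the first entrance time of $\{V=r\}$ is optimal.
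\end{proposition}

\begin{proposition}[Schrijver, 2000; Iwata, Fleischer and Fujishige, 2001]\label{prop:sfm}
A real supermodular function on the subsets of an $n$-element set can be maximized with $n^{O(1)}$ evaluations, arithmetic operations and comparisons.
\end{proposition}

\begin{proposition}[Garcia and Stichtenoth, 1996; Riemann--Roch]\label{prop:curve}
For every $t=11^i$, $i\ge1$, there is a smooth, projective, geometrically irreducible curve over $\mathbb F_{121}$ with genus $g\le t$ and at least $10t$ rational points.

For a rational point $P_\infty$, let $\mathcal L(nP_\infty)$ be the space of rational functions with no poles except one of order at most $n$ at $P_\infty$. A nonzero member has at most $n$ zeros. If $n-l\ge2g-1$, evaluation at any $l$ other rational points maps this space onto $\mathbb F_{121}^{\,l}$.
\end{proposition}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
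\item Bayraktar, E. and Egami, M. (2010). On the one-dimensional optimal switching problem. \emph{Math. Oper. Res.} 35, 140--159.
\item Brekke, K. A. and {\O}ksendal, B. (1994). Optimal switching in an economic activity under uncertainty. \emph{SIAM J. Control Optim.} 32, 1021--1036.
\item Brennan, M. J. and Schwartz, E. S. (1985). Evaluating natural resource investments. \emph{J. Business} 58, 135--157.
\item Brokate, M. and Sprekels, J. (1996). \emph{Hysteresis and Phase Transitions}. Springer.
\item Carmona, R. and Ludkovski, M. (2008). Pricing asset scheduling flexibility using optimal switching. \emph{Appl. Math. Finance} 15, 405--447.
\item Chen, H. and Cramer, R. (2006). Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. \emph{CRYPTO 2006}, 521--536.
\item Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107, 173--212.
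\item Dixit, A. (1989). Entry and exit decisions under uncertainty. \emph{J. Political Economy} 97, 620--638.
\item Dixit, A. (1997). Investment and employment dynamics in the short run and the long run. \emph{Oxford Econ. Papers} 49, 1--20.
\item Djehiche, B., Hamad\`ene, S. and Popier, A. (2009). A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48, 2751--2770.
\item Eberly, J. C. and Van Mieghem, J. A. (1997). Multi-factor dynamic investment under uncertainty. \emph{J. Econom. Theory} 75, 345--387.
\item Egami, M. (2007). A direct method for solving optimal switching problems of one-dimensional diffusions. arXiv:0704.0991.
\item El Karoui, N. (1981). Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Math.} 876, 73--238.
\item Garcia, A. and Stichtenoth, H. (1996). On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61, 248--273.
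\item Guo, X. and Tomecek, P. (2008). Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.} 47, 421--443.
\item Ha, G. and Jeon, J. (2026). Consumption and investment with multiple job-switching opportunities. arXiv:2611.00900.
\item Iwata, S., Fleischer, L. and Fujishige, S. (2001). A combinatorial strongly polynomial algorithm for minimizing submodular functions. \emph{J. ACM} 48, 761--777.
\item Mayergoyz, I. D. and Korman, C. E. (2021). Economic hysteresis and its mathematical modeling. arXiv:2107.10639.
\item Pham, H., Ly Vath, V. and Zhou, X. Y. (2009). Optimal switching over multiple regimes. \emph{SIAM J. Control Optim.} 48, 2217--2253.
\item Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B} 80, 346--355.
\item Sethna, J. P., Dahmen, K., Kartha, S., Krumhansl, J. A., Roberts, B. W. and Shore, J. D. (1993). Hysteresis and hierarchies: dynamics of disorder-driven first-order phase transformations. \emph{Phys. Rev. Lett.} 70, 3347--3350.
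\item Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 305--321.
\item Ye, J. and Wong, H. Y. (2026). Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.
\end{list}

\end{document}
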